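\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cA}{{\cal A}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\done}{{\bf QED}\medskip}

\begin{document}
\title{When Does Exponential Stabilization of a\\ Bending and Twisting Beam Need Half an Integrator?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an undamped uniform beam that bends and twists, with two actuators at its root and two velocity sensors at its tip. Krener's Linear Quadratic Gaussian compensator for this beam leaves eigenvalues that approach the imaginary axis. We ask whether a finite linear network of integrators, delay lines and finite memory filters can make the energy of smooth solutions decay exponentially. It always can if one filter is a half integrator, whose gain is of order $|s|^{-1/2}$. If every filter has gain $o(|s|^{-1/2})$, or if there are no filters, then it can exactly when the inertial coupling is nonzero, a ratio of bending and torsion time scales is rational, and finitely many explicit numbers are nonzero. For each nonzero coupling this happens on a countable dense set of spans. For the uncoupled beam we also find the best order of damping that integrators and delay lines can give to the high modes.
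\end{abstract}

\section{Introduction}
A long slender wing bends and twists, and the two motions are coupled through its inertia. The root is a convenient place for actuators, while the motion is easiest to measure at the tip. Krener \cite{Kr25} studied this arrangement for the undamped beam of Bisplinghoff, Ashley and Halfman \cite{BAH96}. His Linear Quadratic Gaussian (LQG) compensator converts two tip velocities into a root bending moment and a root torque. It contains a copy of the beam PDEs, and he reports that the closed loop eigenvalues approach the imaginary axis. So one would like a simpler compensator that gives exponential decay.

We determine when this is possible for finite linear networks of integrators, delay lines and finite memory filters. These include all finite dimensional truncations of the LQG compensator, and all retarded or neutral systems with finitely many point delays. We call a network regular if the gain of each filter is $o(|s|^{-1/2})$ at high frequency.

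Our main result is that a regular network can give exponential decay if and only if the beam satisfies an arithmetic condition. The condition fails when the inertial coupling is zero. For any other coupling it holds on a dense but countable set of spans. When it fails, as it does for the example in \cite{Kr25}, no choice of order, gains and delays will work. The exponent $1/2$ is exact, since a network with one half integrator works for every beam.

Here is the reason. The root moment excites a bending mode of frequency $\omega$ with strength $\omega^{1/2}$. To move each of these modes a fixed distance, the rest of the loop should have gain $\omega^{-1/2}$. Integrators supply only integer powers. But in a coupled beam a bending mode sheds torsion waves of amplitude $\omega^{-1/2}$ from both ends, so the beam carries its own half integrator. The two waves interfere at the tip, and the condition says that they never come close to cancelling.

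There is much related work. Gibson \cite{Gi80} showed that compact feedback cannot exponentially stabilize an undamped infinite dimensional oscillator. This does not settle our question, because point sensors and actuators are unbounded. Guo, Wang and Yang \cite{GWY08} used a PDE observer for a noncollocated beam, and Fkirine and Paunonen \cite{FP26} give a general theory of such observers. The use of delays matched to a travel time is known for nondispersive systems \cite{Ud91,Gu10,WGK11}, and our torque law is of this kind. Half order elements occur in the wave absorbing beam controllers of von Flotow and Sch\"afer \cite{FS86}. The two branches of the bending and torsion spectrum were analyzed, for other boundary conditions, in \cite{BSP04}. The rephasing of quadratically spaced frequencies, which we use in our designs, is the Talbot effect \cite{BK96}. We know of no earlier work that decides which coupled beams can be exponentially stabilized by such networks.

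We treat the beam without aerodynamic forces. The lower bounds do not cover compensators that contain a beam PDE. The decay estimates are for sufficiently smooth and compatible initial states. The designs use exact delays, and we make no claim of robustness, see \cite{DLP86}.

\section{Dynamical System}
The beam of \cite{Kr25} has rigidities $EI,GJ$ and, per unit span, mass $\mu$, moment of inertia $I_y$ and static moment $S_y$, with $S_y^2<\mu I_y$. We take $\ell=(EI\,I_y/(\mu\, GJ))^{1/2}$ as the unit of length and $\ell(I_y/GJ)^{1/2}$ as the unit of time. We multiply the deflection by $\mu^{1/2}$ and the twist by $I_y^{1/2}$, and we absorb the nonzero actuator gains into the controls. Then on $0<y<L$
\begin{equation}\label{dyn}
w_{tt}-S\theta_{tt}=-w_{yyyy},\qquad \theta_{tt}-Sw_{tt}=\theta_{yy},
\end{equation}
where $S=S_y/\sqrt{\mu I_y}\in(-1,1)$. The boundary conditions are
\begin{equation}\label{bc}
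w(0)=0,\quad w_{yy}(0)=u_1,\quad \theta_y(0)=u_2,\quad w_{yy}(L)=w_{yyy}(L)=\theta_y(L)=0 .
\end{equation}
The sensors measure $w_t(L)$ and $\theta_t(L)$. We use the equivalent outputs
\[
\psi_1=w_t(L),\qquad \psi_2=\theta_t(L)-Sw_t(L).
\]

These sensors cannot see a static rigid displacement. So we take as state the strains and velocities $z=(w_{yy},w_t,\theta_y,\theta_t)$, with the energy norm
\[
\|z\|^2=\int_0^L\Big(\sum_{j=1}^4|z_j|^2-2S\re z_2\bar z_4\Big)dy .
\]
Let $a=\sqrt{1-S^2}$. The dynamics is $\dot z=\cA z$ with $u=(z_1(0),z_3(0))$, where
\[
\cA z=\big(z_2'',\ (Sz_3'-z_1'')/a^2,\ z_4',\ (z_3'-Sz_1'')/a^2\big).
\]
The domain of $\cA$ consists of those $z\in H^2\times H^2\times H^1\times H^1$ with $z_2(0)=z_1(L)=z_1'(L)=z_3(L)=0$. Its restriction $\cA_0$ to $u=0$ is skew adjoint and has compact resolvent. For $z\in D(\cA)$ and $\Phi\in D(\cA_0)$, integration by parts gives
\begin{equation}\label{green}
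\langle\cA z,\Phi\rangle+\langle z,\cA_0\Phi\rangle=-u_1\overline{\Phi_2'(0)}-u_2\overline{\Phi_4(0)} .
\end{equation}

For $n\ge1$ we define
\[
\gamma_n=\frac{(n+1/4)\pi}{L},\qquad \omega_n=\frac{\gamma_n^2+S^2/2}{a},\qquad
\delta_n=S\big(1-\sqrt2\,(-1)^n\cos\omega_nL\big).
\]
The $\omega_n$ will turn out to be the asymptotic bending frequencies. We also set
\[
\rho=\frac{2aL}{\pi},\qquad\mbox{which in physical units is}\qquad \frac{2L}{\pi I_y}\sqrt{\frac{(\mu I_y-S_y^2)GJ}{EI}} .
\]
A torsion wave crosses the beam in time $L$. After time $\rho L$ the factors $e^{i\omega_nt}$ agree up to the sign $(-1)^n$, because
\begin{equation}\label{phase}
\omega_nL=\frac{\pi}{4}\left[\frac{(4n+1)^2}{2\rho}+\frac{\rho S^2}{a^2}\right].
\end{equation}
We say that the beam is {\it tuned} if $S\ne0$, $\rho$ is rational and no $\delta_n$ is zero. For rational $\rho$ the sequence $\delta_n$ is periodic, so the last condition is a finite check.

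\head{Lemma 1} If the beam is not tuned then $\liminf|\delta_n|=0$. For each $S\neq0$ the tuned spans $L$ form a countable dense subset of $(0,\infty)$.

\head{Proof} The first claim is clear if $S=0$ or $\rho$ is rational. Weyl's theorem \cite{We16} says that the values at the positive integers of a real quadratic with irrational leading coefficient are equidistributed modulo one. So for irrational $\rho$, (\ref{phase}) shows that $\cos\omega_nL\to1/\sqrt2$ along a sequence of even $n$.

Let $S\ne0$. If $\delta_n=0$ then the bracket in (\ref{phase}) is an integer. When $S^2$ is irrational this is impossible for rational $\rho$. When $S^2$ is rational it is impossible for $\rho=j/q$, where $q$ is an odd prime dividing neither $j$ nor the numerator of $S^2/a^2$. These ratios are dense. \done

\section{Compensators}
A {\it compensator} consists of finitely many scalar elements with inputs $v_j$ and outputs $x_j$, connected by real matrices,
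\[
v=Ax+B\psi,\qquad u=Cx+D\psi .
\]
Each element is one of the following, where $\tau_j>0$ and $\phi_j\in L^1(0,\tau_j)$ is real.
\[
\begin{array}{lll}
\mbox{integrator}&\dot x_j=v_j&\Lambda_j(s)=1/s\\[2pt]
\mbox{delay line}&x_j(t)=v_j(t-\tau_j)&\Lambda_j(s)=e^{-s\tau_j}\\[2pt]
\mbox{filter}&x_j(t)=\int_0^{\tau_j}\phi_j(\sigma)v_j(t-\sigma)\,d\sigma\quad&\Lambda_j(s)=\int_0^{\tau_j}\phi_j(\sigma)e^{-s\sigma}d\sigma
\end{array}
\]
Its transfer function is $K=D+C(I-\Lambda A)^{-1}\Lambda B$, where $\Lambda=\operatorname{diag}(\Lambda_j)$.

A compensator is {\it regular} if each filter satisfies $\Lambda_j(s)=o(|s|^{-1/2})$ as $s\to\infty$ in $\re s\ge-1$. All filter estimates refer to this half plane. A kernel of bounded variation gives $O(1/s)$. For $0<\nu<1$,
\begin{equation}\label{frac}
\phi_j(\sigma)=\sigma^{\nu-1}/\Gamma(\nu)\ \mbox{ on }(0,1)\qquad\mbox{gives}\qquad \Lambda_j(s)=s^{-\nu}+O(1/s).
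\end{equation}
This filter is allowed in a regular compensator when $\nu>1/2$. When $\nu=1/2$ we call it a {\it half integrator}.

The closed loop state $\zeta$ consists of $z$, the integrator outputs, and the input history in $L^2(0,\tau_j)$ of each delay line and filter. It satisfies $\dot\zeta=\cA_c\zeta$. The domain of $\cA_c$, which is dense, requires that $z\in D(\cA)$, that the histories be in $H^1$ and that the connection equations hold.

A compensator is {\it stabilizing} if, for some $m$, every $\zeta(0)\in D(\cA_c^m)$ gives a unique classical solution and this solution tends to zero. It is {\it exponentially stabilizing} if in addition $\|\zeta(t)\|\le C_1e^{-\eta t}\|\zeta(0)\|_{D(\cA_c^m)}$ for some $C_1,\eta>0$. In that case every eigenvalue of $\cA_c$ has real part at most $-\eta$. Our lower bounds concern eigenvalues, so they do not depend on this choice of norms.

\section{Wave Analysis}
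Since the system is real, it suffices to study large $s$ in
\[
\Sigma=\{s:\ |s|\ge R,\ \re s\ge-1,\ \im s\ge0\}.
\]
Let $r=\sqrt{-ias}$ be the principal root. On $\Sigma$ we have $\re r\ge|r|/\sqrt2$ and $\im r\le O(1/|r|)$.

Equation (\ref{dyn}) has a solution proportional to $e^{st+\kappa y}$ when $\xi=\kappa^2$ satisfies
\begin{equation}\label{disp}
(\xi^2+s^2)(s^2-\xi)=S^2s^4 .
\end{equation}
One root is $s^2-S^2+O(s^{-2})$. For the other two we write (\ref{disp}) as $\xi^2=r^4+S^2\xi/(1-\xi/s^2)$, and the implicit function theorem gives $\xi=\pm r^2+S^2/2+O(1/s)$. So the exponents are $\pm\kappa_0,\pm\kappa_1,\pm\kappa_2$, analytic in $s$, with
\begin{equation}\label{kappa}
\kappa_0=s+O(1/s),\quad \kappa_1=r+O(1/r),\quad \kappa_2=i\gamma,\quad \gamma^2=r^2-S^2/2+O(1/s),
\end{equation}
and $\gamma=r+O(1/r)$. The functions
\[
X=e^{-i\gamma L},\qquad Y=e^{-sL},\qquad Z=e^{i\pi/4}X
\]
are bounded on $\Sigma$, while $e^{-\kappa_1L}$ is smaller than any power of $1/|r|$.

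The general solution with time factor $e^{st}$ is
\[
(w,\theta)=\sum_{j=0}^2\big(\alpha_je^{-\kappa_jy}+\beta_je^{\kappa_j(y-L)}\big)E_j,
\]
where
\[
E_0=\frac rs\Big(\frac{Ss^2}{\kappa_0^4+s^2},\,1\Big),\qquad E_j=\Big(1,\,\frac{Ss^2}{s^2-\kappa_j^2}\Big),\quad j=1,2 .
\]
The two fractions inside the parentheses equal $Ss^{-2}+O(s^{-4})$ and $S+S\kappa_j^2/s^2+O(s^{-2})$. Hence, with an error $O(1/s)$ in each matrix entry,
\begin{equation}\label{mat}
\begin{bmatrix}
w(0)\\ w''(0)/r^2\\ w''(L)/r^2\\ (w'''-S\theta')(L)/r^3\\ \theta'(0)/r\\ \theta'(L)/r\\ w(L)\\ \frac sr(\theta-Sw-Sw''/s^2)(L)
\end{bmatrix}
=\begin{bmatrix}
1&0&1&X&0&0\\
1&0&-1&-X&0&0\\
0&1&-X&-1&0&0\\
0&1&iX&-i&0&0\\
-S&0&-iS&iSX&-1&Y\\
0&S&-iSX&iS&-Y&1\\
0&1&X&1&0&0\\
0&0&0&0&Y&1
\end{bmatrix}
\begin{bmatrix}\alpha_1\\ \beta_1\\ \alpha_2\\ \beta_2\\ \alpha_0\\ \beta_0\end{bmatrix}.
\end{equation}
The entries shown as zero in the last two columns are in fact $O(r^{-3})$. Conditions (\ref{bc}) say that row 2 equals $U_1=u_1/r^2$, row 5 equals $U_2=u_2/r$, and rows 1, 3, 4, 6 vanish. Then rows 7 and 8 equal $\psi_1/s$ and $\psi_2/r$.

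Let $2(i-1)\Delta$ be the exact determinant of the first six rows. Let $G$ be the transfer function from $u$ to $\psi$, and put $N_{ij}=\Delta G_{ij}$ and $N_*=\Delta\det G$.

\head{Lemma 2} These functions are analytic on $\Sigma$. Up to errors $O(1/s)$,
\begin{gather*}
\Delta=(1-Z^2)(1-Y^2),\qquad N_{11}=-\tfrac{\sqrt2}{a}Z(1-Y^2),\qquad N_{22}=-2Y(1-Z^2),\\
N_*=\tfrac{2\sqrt2}{a}ZY,\qquad N_{12}=0,\qquad N_{21}=W,
\end{gather*}
where
\[
W=\frac Sr\Big(iY(1+Z^2)-Y(1-Z^2)-i\sqrt2\,Z(1+Y^2)\Big).
\]

\head{Proof} By Cramer's rule $N_{11},N_{21},N_{22},N_*,N_{12}$ are obtained from $\Delta$ by replacing input rows with output rows and multiplying by $i/a$, $1/r$, $1$, $i/a$, $s/r$ respectively. For $N_{12}$, row 7 replaces row 5. Then the last two columns are $O(r^{-3})$ outside row 6, so $N_{12}=O(r^{-2})$. The other four factors are bounded, so for those cases we may use the matrix displayed in (\ref{mat}).

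Its first six rows are block triangular, and the blocks have determinants $2(1-i)(1-Z^2)$ and $Y^2-1$. The first four rows give
\[
\alpha_1=\frac{U_1}{2},\qquad \alpha_2=\frac{-U_1}{2(1-Z^2)},\qquad \beta_1=(1-i)X\alpha_2,\qquad \beta_2=-iX\alpha_2 .
\]
These amplitudes contribute $Sb_0$, $Sb_L$ and $b_L$ to rows 5, 6 and 7, where
\[
b_0=\frac{U_1}{2}\Big(i\,\frac{1+Z^2}{1-Z^2}-1\Big),\qquad b_L=\frac{i\sqrt2\,ZU_1}{1-Z^2}.
\]
We solve rows 5 and 6 for $\alpha_0,\beta_0$ and find that row 8 equals
\[
\frac{2Y(Sb_0-U_2)-S(1+Y^2)b_L}{1-Y^2}.
\]
The formulas follow. \done

A point of $\Sigma$ is a closed loop eigenvalue exactly when the linear equations for the six amplitudes and $x$ have a nonzero solution. By Schur's formula their determinant is a nonzero constant times
\begin{equation}\label{chi}
\chi=P_0\,\Delta\det(I-KG)=P_0\Delta-\sum_{i,j}P_{ij}N_{ji}+P_*N_* ,
\end{equation}
where $P_0=\det(I-\Lambda A)$, $P_{ij}=P_0K_{ij}$ and $P_*=P_0\det K$. These coefficients are minors of
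$\left[\begin{smallmatrix}I-\Lambda A&\Lambda B\\-C&D\end{smallmatrix}\right]$, so they are real polynomials in the $\Lambda_j$.

We shall examine $\chi$ at $s=i\omega_n+\lambda$. By (\ref{kappa}), $\gamma^2=\gamma_n^2-ia\lambda+O(1/s)$. So for $\lambda=O(n)$,
\begin{equation}\label{Z}
Z=(-1)^n\exp\Big(-\frac{aL\lambda}{2\gamma_n}+O\Big(\frac{1+|\lambda|^2}{n^3}\Big)\Big).
\end{equation}
For bounded $\lambda$ it follows that $\gamma_nW=V_n(\lambda)+O(1/n)$, where
\begin{equation}\label{V}
V_n(\lambda)=iS\big(2Y-\sqrt2(-1)^n(1+Y^2)\big),\qquad V_n(0)=2ie^{-i\omega_nL}\delta_n .
\end{equation}

\section{Lower Bounds}
\head{Theorem 1} Suppose that the beam is not tuned. For every regular compensator there are closed loop eigenvalues $s_j$ with $|s_j|\to\infty$ and $\liminf\re s_j\ge0$. So no regular compensator is exponentially stabilizing.

\head{Proof} Let $p_0,p_{ij},p_*$ be obtained from $P_0,P_{ij},P_*$ by setting $\Lambda_j=0$ for all integrators and filters. They are finite real combinations of exponentials $e^{-s\tau}$ with $\tau\ge0$, and the constant term of $p_0$ is $1$. By (\ref{chi}) and Lemma 2,
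\begin{equation}\label{chi2}
\chi=(1-Z^2)f+Zg-p_{12}W+o(|s|^{-1/2}),
\end{equation}
where
\[
f=(1-Y^2)p_0+2Yp_{22},\qquad g=\tfrac{\sqrt2}{a}\big((1-Y^2)p_{11}+2Yp_*\big).
\]
As $\re s\to\infty$ we have $f\to1$, uniformly in $\im s$. Either $g\equiv0$, or in the same sense $g=g_0e^{-s\tau}(1+o(1))$ for some real $g_0\ne0$ and $\tau\ge0$. This leads to three cases. All limits below are locally uniform.

First suppose $g\not\equiv0$ and $\tau=0$. By (\ref{Z}), along even $n$ and for $\re\sigma>0$,
\[
\chi(i\omega_n+\gamma_n\sigma)\to1-e^{-aL\sigma}+g_0e^{-aL\sigma/2}.
\]
The roots of $1-Z^2+g_0Z$ are real, with product $-1$ and nonzero sum. One of them has $0<|Z|<1$, so the limit has a zero with $\re\sigma>0$. By Hurwitz's theorem there are eigenvalues whose real parts tend to $+\infty$.

Next suppose $g\not\equiv0$ and $\tau>0$. Define $l_n>0$ by $l_ne^{\tau l_n}=\gamma_n$, so that $l_n\to\infty$ and $l_n=O(\log n)$. Choose even $n$ along which $g_0e^{-i\omega_n\tau}$ converges to some $g_1\neq0$. Then
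\[
\frac{\gamma_n}{l_n}\,\chi(i\omega_n+l_n+\sigma)\to aL+g_1e^{-\tau\sigma}
\]
for $\sigma\in\mathbb C$. The limit has zeros, so again there are eigenvalues whose real parts tend to $+\infty$.

Finally suppose $g\equiv0$. Then for $\re\lambda>-1$,
\begin{equation}\label{F}
\gamma_n\chi(i\omega_n+\lambda)=F_n(\lambda)+o(1),\qquad
F_n(\lambda)=aL\lambda f(i\omega_n+\lambda)-p_{12}(i\omega_n+\lambda)V_n(\lambda).
\end{equation}
By Lemma 1 we can choose $n\to\infty$ with $\delta_n\to0$. We may assume that the parity of $n$ is fixed and that $e^{i\omega_nL}$ and all the $e^{i\omega_n\tau_j}$ converge. Then $F_n$ tends to an entire function $F$, and $F(0)=0$ by (\ref{V}). Also $F\not\equiv0$, because $F(\lambda)/\lambda\to aL$ as $\lambda\to+\infty$. Hurwitz's theorem gives eigenvalues $i\omega_n+o(1)$. \done

When $\delta_n$ vanishes exactly we can say how fast the damping is lost.

\head{Theorem 2} Suppose that $S=0$, or that $\rho$ is rational and the beam is not tuned. Let $1/2<\nu\le1$. For every compensator whose filters are $O(|s|^{-\nu})$ there are a constant $C_1$ and closed loop eigenvalues $s_j\to\infty$ with
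\[
\re s_j\ge-C_1|s_j|^{1/2-\nu}.
\]
If there are no filters this holds with $\nu=1$.

\head{Proof} By the last proof we may assume $g\equiv0$. The error in (\ref{chi2}) is now $O(|s|^{-\nu})$, so the error in (\ref{F}) is $O(n^{1-2\nu})$. There is an arithmetic progression with even difference $q$ on which $\delta_n=0$, and hence $F_n(0)=0$. Choose $n_0$ in it so that the order $m\ge1$ of this zero is least.

Any finite family of real polynomials without constant terms takes values simultaneously as close as we like to integers, at arbitrarily large integer arguments \cite[Ch.~1]{Fu81}. We apply this to the polynomials $l\mapsto\tau(\omega_{n_0+ql}-\omega_{n_0})/2\pi$, where $\tau$ runs over $L$ and the $\tau_j$. We obtain $n\to\infty$ in the progression with $F_n\to F_{n_0}$.

Take a small closed disc about $0$ in which $F_{n_0}$ has no other zero. For large $n$ in our sequence, $F_n$ has exactly $m$ zeros in the disc, and by the choice of $n_0$ they are all at $0$. The function $\chi(i\omega_n+\lambda)$ also has $m$ zeros there. Their sum is $(2\pi i)^{-1}\oint\lambda\chi'/\chi\,d\lambda$, which differs from the corresponding integral for $F_n$ by $O(n^{1-2\nu})$. The latter integral is zero. So one of these zeros has real part at least $-O(n^{1-2\nu})$, and $\omega_n$ is of order $n^2$. \done

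\section{Damping the High Modes}
We now construct compensators that match these bounds. The first step is a real tapped delay line with a prescribed response at all the bending frequencies.

\head{Lemma 3} Let $c_n\in\mathbb C$ depend only on $(-1)^n$. If $\rho$ is rational, $c_n$ may also depend on $e^{i\omega_nL}$. Then there are $\tau>0$ and a real polynomial $h$ such that $h(e^{-i\omega_n\tau})=c_n$ for all $n$.

\head{Proof} Let $\tau=\rho L/M$ for a positive integer $M$. If $\rho$ is rational we require that $M/\rho$ be an integer. By (\ref{phase}),
\[
\omega_n\rho L=\pi n(2n+1)+\frac{\pi}{16}(2+b),\qquad b=\frac{4\rho^2S^2}{a^2}\ge0 .
\]
So the nodes $d_n=e^{-i\omega_n\tau}$ take finitely many values. The power $d_n^M$ determines $(-1)^n$, and for rational $\rho$ we have $d_n^{M/\rho}=e^{-i\omega_nL}$. Hence $c_n$ is a function of $d_n$.

Next we choose $M$ so that $d_n\ne\bar d_m$ for all $n,m$. Equality means that
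\[
(4n+1)^2+(4m+1)^2+b\in16M\mathbb Z .
\]
This is impossible unless $b$ is an integer congruent to $6$ modulo $8$. In that case $b/2\equiv3\pmod4$, so some prime $q\equiv3\pmod4$ occurs in $b$ to an odd power $j$. Such a prime occurs in a sum of two squares to an even power. So $q^{j+1}$ never divides the left side, and we take $M$ divisible by $q^{j+1}$.

The Lagrange polynomial with values $c_n$ at $d_n$ and $\bar c_n$ at $\bar d_n$ has real coefficients. \done

We use two designs. In both the torque is
\[
u_2(t)=\tfrac12\psi_2(t-L),
\]
$k>0$ is a gain, and $h,\tau$ come from Lemma 3.

{\it Design A} is for a tuned beam. It has no filters, and for it we put $\nu=1/2$. In transfer function notation,
\[
u_1=k\,h(e^{-s\tau})\psi_2,\qquad c_n=\frac{iaL\,e^{i\omega_nL}}{2\delta_n}.
\]

{\it Design B} is for any beam and any $1/2\le\nu\le1$. Let $H_\nu$ be the filter (\ref{frac}) if $\nu<1$, and let $H_1=1/(s+1)$, which needs only an integrator. Then
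\[
u_1=k\,h(e^{-s\tau})H_\nu(s)\psi_1,\qquad c_n=(-1)^ne^{i\pi\nu/2}a^{1-\nu}/\sqrt2 .
\]

\head{Lemma 4} For each design there is a gain $k$ with the following property. Connect in parallel with the design any finite dimensional system whose transfer function is $O(s^{-2})$. Then $\cA_c$ has compact resolvent. Moreover there are $c,R>0$ such that the resolvent exists and is bounded by a power of $|s|$ on
\[
\Omega=\{s:\ |s|\ge R,\ \re s\ge-c|s|^{1/2-\nu}\}.
\]

\head{Proof} Here $P_0=1+O(1/s)$, so we work with $\tilde\chi=\Delta\det(I-KG)$. The parallel system changes $\tilde\chi$ by $O(s^{-2})$. By Lemma 2, $\Delta-\frac12YN_{22}=1-Z^2+\epsilon(s)$, where $|\epsilon(s)|\le C_0/|s|$ and $C_0$ depends only on the beam. For the two designs we therefore have
\begin{align*}
\tilde\chi&=1-Z^2+\epsilon(s)-k\,h(e^{-s\tau})W+o(|s|^{-\nu}),&&\mbox{(A)}\\
\tilde\chi&=1-Z^2+\epsilon(s)+\tfrac{\sqrt2}{a}\,k\,h(e^{-s\tau})Zs^{-\nu}+o(|s|^{-\nu}).&&\mbox{(B)}
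\end{align*}

Consider any sequence $s\to\infty$ in $\Sigma$ along which $\tilde\chi=o(|s|^{-\nu})$. Then $1-Z^2=O(|s|^{-\nu})$, so $\gamma=\gamma_n+O(n^{-2\nu})$ for some integers $n\to\infty$. By (\ref{kappa}), $\lambda=s-i\omega_n=O(n^{1-2\nu})$. By (\ref{Z}), $1-Z^2=aL\lambda/\gamma_n+o(n^{-2\nu})$. Since $s\sim i\gamma_n^2/a$, we obtain
\begin{align*}
aL\lambda&=k\,h(e^{-s\tau})V_n(\lambda)+o(1),&&\mbox{(A)}\\
aL\gamma_n^{2\nu-1}\lambda&=-k\,h(e^{-s\tau})/c_n-\gamma_n^{2\nu}\epsilon(s)+o(1).&&\mbox{(B)}
\end{align*}

If $\nu=1/2$, both equations have the form $\lambda=kT_n(\lambda)+o(1)$. The functions $T_n$ and their derivatives are bounded on $\re\lambda\ge-1$, uniformly in $n$, and they do not depend on $k$. Hence
\begin{equation}\label{shift}
\lambda=kT_n(0)+O(k^2)+o(1).
\end{equation}
By the choice of $c_n$, $T_n(0)=-1$ in Design A and $T_n(0)=-1/(aL)$ in Design B. We fix $k$ so small that the $O(k^2)$ term is at most half of the first term in modulus. If $\nu>1/2$, then $\lambda\to0$, $h(e^{-s\tau})/c_n\to1$ and $\limsup|\gamma_n^{2\nu}\epsilon(s)|\le C_0$. We fix $k=C_0+1$.

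In all cases $\limsup|s|^{\nu-1/2}\re s\le-2c$, where $c\in(0,1)$ does not depend on the sequence. So no such sequence lies in $\Omega$. For large $R$ it follows that $|s|^\nu|\tilde\chi|$ is bounded below on $\Omega\cap\Sigma$, and that $\Omega$ contains no eigenvalue.

Now we solve $(s-\cA_c)\zeta=d$ for $s\in\Omega\cap\Sigma$ with $\re s\ne0$. Given $\psi$, the compensator equations have a unique solution. Its norm is $O(|\psi|+\|d\|)$, and $u=K\psi+O(\|d\|)$. Let $J:\mathbb C^2\to D(\cA)$ be a fixed linear map such that $Ju$ has boundary input $u$. Given $u$, the beam equation has the solution
\[
z=Ju+(s-\cA_0)^{-1}\big(d_z+(\cA-s)Ju\big),
\]
where $d_z$ is the beam component of $d$. The output is bounded in the graph norm of $\cA_0$, so
\[
\|z\|+|\psi|\le C_1|s|^2\big(1+|\re s|^{-1}\big)\big(|u|+\|d\|\big).
\]
This also bounds $G$. What remains is a $2\times2$ system for $u$ with matrix $I-KG$. Its determinant is $\tilde\chi/\Delta$, and $\Delta$ is bounded. So by Cramer's rule, for some integer $N$,
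\[
\|(s-\cA_c)^{-1}\|\le|s|^N\big(1+|\re s|^{-N}\big).
\]
The resolvent maps boundedly into the Sobolev spaces that define $D(\cA_c)$, so it is compact. Thus the spectrum consists of isolated eigenvalues, and the resolvent is analytic on all of $\Omega$.

A standard device removes the factor $|\re s|^{-N}$. For large $\omega$ the disc $|s-i\omega|\le1/\omega$ lies in $\Omega$. The function $1+\omega^2(s-i\omega)^2$ has modulus $2\omega|\re s|$ on its boundary, and modulus at least $3/4$ on the concentric disc of half the radius. We multiply the resolvent by the $N^{th}$ power of this function and use the maximum principle. This gives the bound $O(\omega^{2N})$ on the smaller disc. Conjugation covers $\im s<0$. \done

\section{Damping the Low Modes}
Lemma 4 leaves finitely many eigenvalues in the closed right half plane. To move them we need to know that no mode is hidden from the actuators or from the sensors.

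\head{Lemma 5} Let $|S|<1$ and $L>0$. Every eigenvector $\Phi$ of $\cA_0$ has $(\Phi_2'(0),\Phi_4(0))\ne0$ and $(\Phi_2(L),\Phi_4(L))\ne0$.

\head{Proof} The kernel of $\cA_0$ consists of the vectors $(0,by,0,c)$, for which the claim is clear. Otherwise we may take the eigenvalue to be $i\omega$ with $\omega>0$. Then $(w,\theta)=(\Phi_2,\Phi_4)$ is a nonzero mode shape that satisfies (\ref{bc}) with $u=0$.

Let $S=0$. Then $\theta$ solves a second order equation with Neumann conditions, so it is zero if it vanishes at either end. With $\gamma=\sqrt\omega$ we have $w=b\sin\gamma y+d\sinh\gamma y$, where $b\sin\gamma L=d\sinh\gamma L$ and $b\cos\gamma L=d\cosh\gamma L$. Either of $w'(0)=0$ and $w(L)=0$ forces $b=d=0$.

Let $S\ne0$. Equation (\ref{disp}) becomes
\[
\Pi(\xi)=(\xi^2-\omega^2)(\xi+\omega^2)+S^2\omega^4=0 .
\]
Since $\Pi(0)<0<\Pi(\pm\omega)$, the roots satisfy $\xi_3<-\omega<\xi_2<0<\xi_1<\omega$. Also $\Pi(-\xi_1)=2\xi_1(\omega^2-\xi_1^2)>0$, so
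\[
|\xi_2|<\xi_1<|\xi_3| .
\]
The numbers $e_j=\xi_j+\omega^2=S^2\omega^4/(\omega^2-\xi_j^2)$ are nonzero, and $e_1>e_2>0$. We can write
\[
w=\sum w_j,\qquad w''=\sum\xi_jw_j,\qquad \theta=S\omega^2\sum w_j/e_j,\qquad\mbox{where } w_j''=\xi_jw_j .
\]
These three linear forms in $(w_j)$ are independent, because $1/e_j$ is proportional to $\omega^2-\xi_j^2$. Let $\pi_j=1/\Pi'(\xi_j)$, so that $\sum\pi_j=\sum\pi_j\xi_j=0$. The common kernel of the first and second forms is spanned by $(\pi_j)$, and that of the first and third by $(\pi_je_j)$. That of the second and third is spanned by $(\pi_je_j\xi_j)$, since $e_j\xi_j^2=\omega^2e_j-S^2\omega^4$.

Suppose $w'(0)=\theta(0)=0$. The root conditions give $w_j(0)=0$ and $w_j'(0)=b\pi_je_j$ with $b\ne0$. The tip conditions give $w_j'(L)=d\pi_je_j\xi_j$. So $\cosh(\sqrt{\xi_j}L)/\xi_j$ is independent of $j$. But it exceeds $1/\xi_1$ for $j=1$, and its modulus is at most $1/|\xi_3|$ for $j=3$.

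Suppose $w(L)=\theta(L)=0$. Now $w_j(L)=0$, $w_j'(L)=b\pi_je_j\xi_j$ with $b\neq0$, and $w_j(0)=d\pi_j$. So $e_j\sqrt{\xi_j}\sinh(\sqrt{\xi_j}L)$ is independent of $j$. But it exceeds $e_1\xi_1L$ for $j=1$, and its modulus is at most $e_2|\xi_2|L$ for $j=2$. Both suppositions are therefore false. \done

\head{Theorem 3} Let $|S|<1$ and $L>0$.
\begin{enumerate}
\item There is an exponentially stabilizing compensator whose only filter is one half integrator.
\item If the beam is tuned, there is an exponentially stabilizing compensator with no filters.
\item For $1/2<\nu\le1$ there is a stabilizing compensator for which all closed loop eigenvalues satisfy $\re s\le-c(1+|s|)^{1/2-\nu}$, with $c>0$. Its only filter is (\ref{frac}) if $\nu<1$, and it has no filters if $\nu=1$.
\end{enumerate}

\head{Proof} We start from Design A for the second claim and from Design B for the others. We complete it by a classical small gain argument, as in \cite{CG86}.

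Add $(s+1)^{-j}\tilde u$ to the control, where $\tilde u$ is a new input that passes through a chain of $j\ge1$ first order lags. Take $\tilde\psi=(s+1)^{-1}\psi$ as a new output. The extended system has an operator $\cA_e$, to which Lemma 4 applies, and bounded input and output operators ${\cal B},{\cal C}$. Its transfer function ${\cal P}$ is $(s+1)^{1-j}$ times the one for $j=1$, which is polynomially bounded on $\Omega$. We fix $j$ so that ${\cal P}(s)\to0$ as $s\to\infty$ in $\re s\ge0$.

We check the Hautus conditions for $\re s\ge0$. If $(s-\cA_e)\zeta=0$ and ${\cal C}\zeta=0$ then $\psi=0$. All compensator states vanish, so $u=0$, and $z=0$ by Lemma 5. Next, the range of $s-\cA$ contains that of $s-\cA_0$, so it is closed and of finite codimension. A vector $\Phi$ orthogonal to it lies in the kernel of $s-\cA_0$, and (\ref{green}) gives $\Phi_2'(0)=\Phi_4(0)=0$. So $s-\cA$ is onto by Lemma 5. To solve $(s-\cA_e)\zeta-{\cal B}\tilde u=d$, we first solve the beam equation, which fixes $u$ and $\psi$. Then $\psi$ determines the states of the design and $\tilde\psi$. The required value of $u$ fixes the output of the chain, which we solve backward for $\tilde u$.

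So the finite dimensional spectral part of $\cA_e$ in $\re s\ge0$ is controllable and observable. Let ${\cal P}_u$ be its transfer function. Let $K_u$ be a real, strictly proper, finite dimensional system that stabilizes it, and put $Q=(I-K_u{\cal P}_u)^{-1}K_u$. The remainder ${\cal P}_s={\cal P}-{\cal P}_u$ is analytic on $\re s\ge0$ and vanishes at infinity. It is therefore a uniform limit there of real polynomials in $(s-1)/(s+1)$. Choose a real, stable, strictly proper rational ${\cal P}_r$ with $\|Q\|_\infty\|{\cal P}_s-{\cal P}_r\|_\infty<1$, and close the loop by
\[
\tilde u=K_u(\tilde\psi-{\cal P}_r\tilde u).
\]
Consider an eigenvector with $\re s\ge0$. Its stable spectral component and the state of ${\cal P}_r$ are linear functions of $\tilde u$. So is the state of the stable loop formed by ${\cal P}_u$ and $K_u$, which is driven by $({\cal P}_s-{\cal P}_r)\tilde u$. Thus $\tilde u=Q({\cal P}_s-{\cal P}_r)\tilde u$. This forces $\tilde u=0$, and the eigenvector vanishes.

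What we have added is finite dimensional with transfer function $O(s^{-2})$, so Lemma 4 applies to the final loop. Only finitely many eigenvalues have $|s|\le R$, and they lie in the open left half plane. After reducing $c$, every eigenvalue satisfies $\re s\le-c(1+|s|)^{1/2-\nu}$. Let $\eta=c/2$ if $\nu=1/2$ and $\eta=0$ otherwise. Then the resolvent is $O((1+|s|)^N)$ on $\re s\ge-\eta$ for some integer $N$.

Let $m=N+3$ and $\zeta_0\in D(\cA_c^m)$, and define
\[
\zeta(t)=\frac1{2\pi i}\int_{\re s=-\eta}\frac{e^{st}}{(1-s)^m}(s-\cA_c)^{-1}(1-\cA_c)^m\zeta_0\,ds .
\]
The integral and its time derivative converge absolutely. Closing the contour to the right gives $\zeta(0)=\zeta_0$. The integral for $\dot\zeta-\cA_c\zeta$ contains no resolvent, and closing it to the left gives zero. So $\zeta$ is a classical solution. It is the only one, by Lyubich's theorem that a densely defined operator whose resolvent exists and is polynomially bounded for large real $s$ has at most one solution for each initial state \cite[Sec.~4.1]{Pa83}. The formula gives $\|\zeta(t)\|\le C_1e^{-\eta t}\|(1-\cA_c)^m\zeta_0\|$. When $\eta=0$ the Riemann--Lebesgue lemma gives $\zeta(t)\to0$. \done

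Theorems 1 and 3 combine to give our main result.

\head{Corollary} An exponentially stabilizing regular compensator exists if and only if the beam is tuned.

\section{Example}
The numerical example of \cite{Kr25} has $S=1/2$ and $L=1$. Then $\rho=\sqrt3/\pi$ is irrational. By Theorem 1, no truncation of the LQG compensator is exponentially stabilizing for the full beam, and adding delay lines cannot make it so. By Theorem 3, a compensator with one half integrator is exponentially stabilizing.

Now keep $S=1/2$ and lengthen the beam to $L=\pi/\sqrt3$. Then $\rho=1$, and (\ref{phase}) gives $\omega_nL\equiv n\pi+5\pi/24$ modulo $2\pi$. For all $n$,
\[
\delta_n=\tfrac12\big(1-\sqrt2\cos\tfrac{5\pi}{24}\big)\approx-0.061,
\]
so the beam is tuned. A single delay line is enough here. Take
\[
u_1(t)=k\,\psi_2(t-L),\qquad u_2(t)=\tfrac12\psi_2(t-L).
\]
In (\ref{shift}) we get $T_n(0)=(4i/\pi)\,\delta_ne^{-5\pi i/12}$, whose real part is about $-0.075$. The proof of Lemma 4 needs only that this real part be negative, uniformly in $n$. So for small $k>0$ this law, together with the finite dimensional system from Theorem 3, is exponentially stabilizing. By Theorem 1 the same compensator fails to be so at spans arbitrarily close to $\pi/\sqrt3$.

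\section{Conclusion}
We asked when a finite network of integrators, delay lines and filters can improve on the LQG design for the undamped bending and twisting beam by giving exponential decay of smooth solutions. One half integrator is always enough. Filters whose gain is of smaller order are enough exactly for the tuned beams, which need no filters at all. Without filters every beam can still be stabilized with damping of order at least $|s|^{-1/2}$. This order is the best possible for uncoupled beams and for untuned beams with rational $\rho$. For coupled beams with irrational $\rho$ we have shown that the damping cannot stay bounded away from zero, but we have not determined its best order.

\end{document}
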